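\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newcommand{\PoA}{\mathrm{PoA}}

\begin{document}
\title{Forming virus-resistant, high-performance networks:\\ the Price of Anarchy at every infection rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Virus Spread-Performance-Cost game of Trajanovski \emph{et al.}, each of $N$ players pays $\alpha$ per installed link, $\gamma$ per hop to every other player, and its own probability of infection. The known bound on the Price of Anarchy (PoA) grows like $\sqrt{\alpha/\gamma}$ and rests on an approximation for high infection rates $\tau$.

We analyze the game without that approximation, for every fixed $\tau>0$ and large $N$. We (1) determine the PoA within a factor $2^{O(\sqrt{\log N})}$ for all $\alpha,\gamma>0$, and within a constant factor unless $N^{-\varepsilon}<\alpha/(1+\gamma N)<9$, for any fixed $\varepsilon>0$; (2) show that, for small prices, it has phase transitions at $\tau=\sqrt2/3$ and $\tau=1/2$; (3) prove that all equilibria are trees if $\alpha\ge9(1+\gamma N)$; and (4) show that, for fixed $\alpha$ and $\gamma$, the PoA is at most $3/2+o(1)$, and find its limit unless $\alpha/\gamma$ is an integer greater than one.
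\end{abstract}

\section{Introduction}
A host that chooses its own connections weighs their price against the length of its routes and its exposure to viruses. Trajanovski, Kuipers, Hayel, Altman and Van Mieghem~\cite{T} modeled this choice by the \emph{Virus Spread-Performance-Cost} (VSPC) game. Their main result~\cite[Theorem~5]{T} assumes a sufficiently high infection rate $\tau$, and its derivation replaces the infection probability of a node of degree $d$ by $1-1/(\tau d)$. In its principal case, with $\alpha\ge2\gamma-\frac{2}{\tau(N-1)}$ and $N$ large compared with the other parameters, it gives
\begin{equation}\label{old}
\PoA=O\Big(\sqrt{1+\tfrac4\gamma\big(\alpha+\tfrac1{2\tau}\big)}\Big).
\end{equation}

Much better bounds are known without a virus (Section~\ref{related}), but they concern different equilibria and a different optimum. A re-wiring that shortens a player's routes may raise its infection probability. A designer, on the other hand, may accept long routes in order to suppress the epidemic. We account for both effects. Our contributions are as follows.
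\begin{itemize}
\item For every fixed $\tau>0$, large $N$ and all $\alpha,\gamma>0$, the PoA is of order $(\alpha+\gamma N+1)/(\alpha+\gamma NH)$, up to a factor $\Lambda\le2^{O(\sqrt{\log N})}$ (Theorem~\ref{main}). Here $H$ is the explicit function~\eqref{H}. The factor $\Lambda$ is bounded outside the window $N^{-\varepsilon}<\alpha/(1+\gamma N)<9$, and cannot be dropped altogether.
\item In particular, for every $\tau>1/2$ the square root in~\eqref{old} is replaced by $\Lambda$. For $\tau\le1/2$, no bound independent of the prices exists.
\item For all $\tau$ and $N$, every equilibrium is a tree if $\alpha\ge9(1+\gamma N)$ (Theorem~\ref{tree}).
\item For fixed $\alpha\ge2\gamma$, fixed $\tau$ and $N\to\infty$, the bound~\eqref{old} improves to $3/2+o(1)$, and to $1+o(1)$ if $\alpha/\gamma$ is not an integer (Theorem~\ref{fixed}).
\end{itemize}

Section~\ref{models} sets up the models. Section~\ref{game} treats the optimum, the equilibria and the PoA, in that order. Section~\ref{related} discusses earlier work, and Section~\ref{concl} concludes.

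\section{Models and problem statements}\label{models}
Logarithms are to base $2$, $x_+=\max\{x,0\}$, and $N\ge3$. The letters $c,C$ denote positive constants that depend only on $\tau$ and may change between occurrences. Unless stated otherwise, implied constants also depend only on $\tau$.

\subsection{Virus-spread model}
Let $G$ have adjacency matrix $A$ with largest eigenvalue $\lambda_1(G)$. As in~\cite{T}, we use the mean-field SIS model NIMFA~\cite{VOK}. The vector $v=v(G)$ of metastable infection probabilities is the largest solution in $[0,1]^N$ of
\begin{equation}\label{sis}
v=\Phi(v),\qquad \Phi(u)_i=F\big(\tau(Au)_i\big),\qquad F(s)=\frac{s}{1+s}.
\end{equation}
It exists because $\Phi$ is monotone, and it vanishes if $\tau\lambda_1(G)\le1$. We write $y=\frac1N\sum_iv_i$ and $\kappa=F(\tau)$.

\begin{lemma}\label{epi}
\begin{enumerate}
\item[(a)] If $u\in[0,1]^N$ and $u\le\Phi(u)$, then $u\le v$. Hence $v_i(G')\le v_i(G)$ for every subgraph $G'$ containing $i$.
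\item[(b)] If $u$ is positive and $u\ge\Phi(u)$, then $v\le u$.
\item[(c)] Let $G'$ be a connected subgraph with $n\ge2$ nodes and $\theta=1-1/(\tau\lambda_1(G'))>0$. Let $w$ be its Perron vector, scaled to have largest entry $1$. Then $v_i\ge\theta w_i$ and $v_i\ge\theta\kappa^n$ for all $i$ in $G'$.
\item[(d)] If deleting $k$ links leaves a graph with $\tau\lambda_1\le1+\eta$, where $\eta\ge0$, then $y\le\eta+(2\tau k/N)^{1/3}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The iterates of $u$ under $\Phi$ increase to a fixed point. For a subgraph, take $u=v(G')$, extended by zeros.

(b) Suppose that $b=\max_iv_i/u_i>1$. At a maximizing node, $v_i\le F(b\tau(Au)_i)<bF(\tau(Au)_i)\le bu_i$, a contradiction.

(c) With $\lambda=\lambda_1(G')$ we have $F(\tau\lambda\theta w_i)\ge\tau\lambda\theta w_i/(1+\tau\lambda\theta)=\theta w_i$, so (a) gives the first bound. The second follows because $v_i\ge F(\tau v_j)\ge\kappa v_j$ for adjacent $i,j$.

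(d) By~\eqref{sis}, $v_i/(1-v_i)=\tau(Av)_i$. Therefore
\[
\sum_i(v_i^2+v_i^3)\le\tau v^TAv\le(1+\eta)\sum_iv_i^2+2\tau k.
\]
Put $\mu=(\frac1N\sum_iv_i^3)^{1/3}$. The power mean inequality gives $y\le\mu$ and $\mu^2(\mu-\eta)\le2\tau k/N$, and the claim follows.
\end{proof}

\subsection{Game-formation model}
Player $i$ installs and pays for $k_i$ links to nodes of its choice. All links can be used in both directions. Let $h(i,j)$ be the hopcount, infinite between components, and let $D_i=\sum_jh(i,j)$. For $\alpha,\gamma>0$, the individual and social costs are
\[
J_i=\alpha k_i+\gamma D_i+v_i,\qquad J=\sum_iJ_i.
\]
In a (pure) \emph{Nash Equilibrium}, no player can lower its cost by choosing another set of links. The PoA is the largest $J$ of an equilibrium divided by $\min J$. An equilibrium is connected, and none of its links is paid for twice.

Put
\[
a=\frac\alpha\gamma,\qquad\sigma=\frac1\gamma,\qquad\rho=\frac{\alpha}{1+\gamma N}=\frac{a}{N+\sigma}.
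\]
Since $0\le v_i\le1$, any deviation from an equilibrium that turns $(k_i,D_i)$ into $(k_i',D_i')$ satisfies
\begin{equation}\label{E}
ak_i+D_i\le ak_i'+D_i'+\sigma.
\end{equation}
The slack $\sigma$ occurs only once, however many links are changed.

\section{Virus spread-performance-cost (VSPC) game}\label{game}

\subsection{Optimal social cost}
Let $\tau_*=\sqrt2/3$, $z=2+\frac1{\gamma N}$, $\nu=\min\{N,z\}$ and $\omega=\min\{N,\log z\}$. Define
\begin{equation}\label{H}
H=\begin{cases}
\log\nu,&0<\tau<\tau_*,\\
\omega\log(2\nu/\omega),&\tau=\tau_*,\\
\min\{N,\sqrt z\},&\tau_*<\tau\le1/2,\\
z,&\tau>1/2.
\end{cases}
\end{equation}
Two lemmas explain the role of $\tau_*$. The first supplies shallow trees with a small spectral radius.

\begin{lemma}\label{cubic}
For all integers $n,\ell\ge1$, there is a rooted tree with $n$ nodes, depth at most $\ell\lceil\log(1+n/\ell)\rceil$, and $\tau_*\lambda_1\le1+2^{-\ell/2}$.
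\end{lemma}
\begin{proof}
Replace every link of the infinite $3$-regular tree by a path of $\ell$ links. Keep the first $n$ nodes in breadth-first order from a node of degree $3$. There are $1+3\ell(2^j-1)$ nodes within depth $j\ell$, which gives the depth bound.

Let $q=2^{-1/2}$, so that $q+q^{-1}=3q=1/\tau_*$. Give the $j$th node of each path, $0\le j\le\ell$, the weight $w=q^j+q^{\ell-j}$. In the infinite tree, $\tau_*Aw=w$ at nodes of degree $2$, and $\tau_*Aw=1+2q^\ell\le(1+q^\ell)w$ at nodes of degree $3$. So the positive vector $w$ satisfies $\tau_*Aw\le(1+q^\ell)w$ on the finite tree, which bounds $\lambda_1$.
\end{proof}

The second lemma uses the following known fact: \emph{a tree with $n\ge6$ nodes and $\lambda_1\le3/\sqrt2$ has diameter at least $(2n-4)/3$.} Indeed, by Woo and Neumaier~\cite{WN} such a tree is either a dagger, which has diameter $n-3$, or an open quipu. For open quipus the bound is due to Lan and Lu~\cite[Theorem~1.1]{LL}. (Equality $\lambda_1=3/\sqrt2$ is impossible, since $3/\sqrt2$ is not an algebraic integer.)

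\begin{lemma}\label{crowd}
Let $\tau=\tau_*$ and let $s\ge3$ be an integer. If at least $4s$ nodes lie within $s$ hops of $i$, then $v_i\ge2^{-20s}$.
\end{lemma}
\begin{proof}
Node $i$ lies in a subtree with $n=4s$ nodes and diameter at most $n/2<(2n-4)/3$. Its eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ therefore satisfy $\lambda_1>\lambda_*:=3/\sqrt2$. Its characteristic polynomial is $Q(\lambda^2)$, where $Q$ is a monic integer polynomial of degree $n/2$. Thus $2^{n/2}Q(9/2)$ is an odd integer, and $\prod_j|\lambda_*-\lambda_j|\ge2^{-n/2}$.

Since $\sum_j\lambda_j^2=2(n-1)$, the inequalities of the means give $\prod_{j\ge2}|\lambda_*-\lambda_j|\le(\lambda_*+\sqrt2)^{n-1}\le4^n$. Hence $\lambda_1-\lambda_*\ge6^{-n}$ and $1-\lambda_*/\lambda_1\ge6^{-n}/3$. As $\kappa>1/4$, Lemma~\ref{epi}(c) yields $v_i\ge24^{-n}/3\ge2^{-5n}$.
\end{proof}

\begin{theorem}\label{opt}
For every $\tau>0$, all $N\ge N_0(\tau)$ and all $\alpha,\gamma>0$,
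\[
\min J=\Theta\big(N(\alpha+\gamma NH)\big).
\]
\end{theorem}
\begin{proof}
For a connected graph with $L$ links, put $\bar h=N^{-2}\sum_iD_i$ and $\Psi=\bar h+zy$. Because $y\le1\le2\bar h$,
\[
\alpha L+\gamma N^2\Psi/5\le J\le\alpha L+\gamma N^2\Psi.
\]
It suffices to find a tree with $\Psi\le CH$, and to show that $\Psi\ge cH$ for all connected graphs.

\emph{Constructions.} For $\tau>1/2$, the star has $\Psi\le2+z\le2H$. For $\tau\le1/2$, the path has $\lambda_1<2$, so $y=0$ and $\Psi\le N$.

Let $\tau_*<\tau\le1/2$. The path suffices if $\sqrt z\ge N$. Otherwise attach $k=\lceil N/\sqrt z\rceil$ paths of nearly equal length to a center. Assign $u_j=6/((j+2)(j+3))$ to the nodes at depth $j$. Then $u_0=1$, and for $j\ge1$ and $p=(j+2)(j+3)$,
\[
\tau(u_{j-1}+u_{j+1})\le\frac{6(p+1)}{p(p-2)}\le\frac6{p-6}=\frac{u_j}{1-u_j}.
\]
Lemma~\ref{epi}(b) gives $Ny\le1+k\sum_{j\ge1}u_j=1+2k$. Both $\bar h$ and $zy$ are therefore $O(\sqrt z)$.

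Let $\tau\le\tau_*$ and $n=\lceil\min\{N,z^3\}\rceil$. Split the nodes into $\lceil N/n\rceil$ groups of size at most $n$. Build the tree of Lemma~\ref{cubic} on each group, and join one root to all other roots. This last step uses at most $N/z^3$ links. By Lemma~\ref{epi}(d),
\[
\bar h=O\big(\ell\log(2+n/\ell)\big),\qquad y\le\Big(\frac{\tau}{\tau_*}(1+2^{-\ell/2})-1\Big)_++\frac1z.
\]
If $\tau<\tau_*$, a large constant $\ell$ gives $zy\le1$ and $\Psi=O(\log\nu)$. If $\tau=\tau_*$ and $\log z\ge N$, then $H=N$ and the path suffices. If $\tau=\tau_*$ and $\log z<N$, take $\ell=\lceil2\log z\rceil$. Then $zy\le2$ and $\bar h=O(\omega\log(2+n/\omega))$. This is $O(H)$, because $n=\nu$ when $z\ge N$, and $\log(2\nu/\omega)\ge\frac12\log z$ when $z<N$.

\emph{Lower bounds.} For $\tau>1/2$, fix $n$ with $2\tau\cos\frac\pi{n+1}>1$. Every node lies in a subtree with $n$ nodes, and such a tree has $\lambda_1\ge2\cos\frac{\pi}{n+1}$~\cite{LP}. Lemma~\ref{epi}(c) gives $y\ge c$, so $\Psi\ge cH$.

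Now let $\tau\le1/2$. Then $H=O(\sqrt z)$. Since $\bar h\ge1/2$, we may assume that $z$ exceeds a large constant, and also that
\begin{equation}\label{smally}
y<z^{-1/2}.
\end{equation}
We show that $\bar h\ge cH$. Take a shortest-path tree rooted at a node $r$ with smallest $D_r$. Its average depth is at most $\bar h$, so
\begin{equation}\label{half}
\text{at least $N/2$ nodes have depth at most $2\bar h$.}
\end{equation}
Let $\Delta=\lceil4/\tau^2\rceil$. If a node has at least $\Delta$ children, each child lies in a star $K_{1,\Delta}$ and has $v_i\ge c$ by Lemma~\ref{epi}(c). Hence any $n$ nodes have at most $\Delta n+CNy$ children in total. By induction, the number of their descendants exactly $j$ levels down is at most
\begin{equation}\label{desc}
\Delta^j(n+CNy).
\end{equation}

\emph{Case $\tau<\tau_*$.} By~\eqref{half} and~\eqref{desc}, $N\le C\Delta^{2\bar h}(1+Ny)$. With~\eqref{smally} this gives $\Delta^{2\bar h}\ge c\sqrt\nu$, so $\bar h\ge c\log\nu$.

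\emph{Case $\tau_*<\tau\le1/2$.} Let $Y_m$ consist of three paths of $m$ links with a common end. The Rayleigh quotient of the vector equal to $2^{-j/2}$ at depth $j$ tends to $3/\sqrt2$ as $m\to\infty$. We can therefore fix $m$ with $\tau\lambda_1(Y_m)>1$.

Call a node \emph{long} if it has a descendant $m$ levels down. A long node of depth greater than $m$ with a long sibling lies in a copy of $Y_m$ centered at its parent. By Lemma~\ref{epi}(c), there are at most $CNy$ such nodes in the whole tree. Parents of long nodes are long, so below depth $m$ the number of long nodes per level increases by at most $CNy$ in total. By~\eqref{desc}, each level up to depth $m$ has at most $C(1+Ny)$ nodes. Hence every level has at most $C(1+Ny)$ long nodes.

Every node of depth $j+m$ descends from a long node of depth $j$. Applying~\eqref{desc} again, every level has at most $C(1+Ny)$ nodes. Now~\eqref{half} and~\eqref{smally} give $\bar h\ge cN/(1+Ny)\ge c\min\{N,\sqrt z\}$.

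\emph{Case $\tau=\tau_*$.} Let $m=\lfloor\omega/320\rfloor$, which is positive since $N$ and $z$ are large. Call a node \emph{crowded} if at least $16m$ nodes lie within $4m$ hops of it. By Lemma~\ref{crowd}, the number $X$ of crowded nodes satisfies $X\le2^{80m}Ny\le Nz^{-1/4}$. Let $T_p$ consist of $p$ and its descendants at most $2m$ levels down. If $|T_p|\ge16m$, all nodes of $T_p$ are crowded.

Let $B_0=\{r\}$. For $j\ge1$, let $B_j$ be the set of nodes of depth $jm$ that have a descendant $m$ levels down. Each node of $B_{j+1}$ has an ancestor $p\in B_j$ and starts a downward path of $m+1$ nodes inside $T_p$. These paths are disjoint. Hence $|B_{j+1}|\le16|B_j|+X$, and $|B_j|\le16^j(1+X)$.

The sets $T_p$ with $p\in B_0\cup\dots\cup B_j$ cover all nodes of depth at most $(j+2)m$. There are thus at most $X+32m\,16^j(1+X)$ such nodes. Taking $j=\lfloor2\bar h/m\rfloor$ and using~\eqref{half},
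\[
2^{8\bar h/m}\ge\frac{N}{66m(1+X)}\ge\frac{2\min\{N,z^{1/4}\}}{\omega}.
\]
If $N\le z^{1/4}$, the right side equals $2\nu/\omega$. Otherwise it is at least $(2z)^{1/8}\ge(2\nu/\omega)^{1/8}$, as $z$ is large. Since $m\ge\omega/640$, we obtain $\bar h\ge cH$.
\end{proof}

\subsection{Nash Equilibria}
We first show that a costly equilibrium exists at all prices.

\begin{lemma}\label{exist}
For every $\tau>0$, all $N\ge N_0(\tau)$ and all $\alpha,\gamma>0$, there is a Nash Equilibrium with $J\ge cN(\alpha+\gamma N+1)$.
\end{lemma}
\begin{proof}
Let $c_0=\frac12\big(F(\tau(1+\kappa))-\kappa\big)>0$.

Suppose that $(\gamma-\alpha)N\le c_0$, and take the star paid for by its center. The center cannot drop a link. By Lemma~\ref{epi}(c), its infection probability is at least $1-1/(\tau\sqrt{N-1})$. That of a leaf is at most $\kappa$ and tends to $\kappa$. A leaf that links to other leaves raises its probability to at least $F(\tau(1+\kappa))-o(1)$, by Lemma~\ref{epi}(a) and~\eqref{sis}. For large $N$ it thus loses at least $c_0$, while it saves at most $(\gamma-\alpha)_+N\le c_0$. The star is an equilibrium, and it has $y\ge\kappa/2$.

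Suppose that $(\gamma-\alpha)N>c_0$, and take $K_N$ with each node paying for at most $N/2$ links. Here $v_i=1-1/(\tau(N-1))$. Let $i$ drop $k\ge1$ links and keep degree $d=N-1-k\ge N/2-1$. The other nodes still form a clique, so their probabilities are at least $1-1/(\tau(N-2))$. By~\eqref{sis}, the new $v_i$ is at least $1-1/(\tau d)$. It has fallen by at most $k/(\tau d(N-1))=O(k/N^2)$, whereas the rest of $J_i$ has risen by $k(\gamma-\alpha)>kc_0/N$. So $K_N$ is an equilibrium for large $N$.

Every connected graph has $J\ge(N-1)(\alpha+\gamma N)+Ny$. This proves the cost bound if $\gamma N>c_0$. If $\gamma N\le c_0$, use the star.
\end{proof}

For the upper bounds we adapt an argument of Albers \emph{et al.}~\cite{A}.

\begin{lemma}\label{root}
In a Nash Equilibrium, $J\le2\alpha(N-1)+\gamma N(D_r+N-1)+N$ for every node $r$.
\end{lemma}
\begin{proof}
Let $i$ pay for $t_i$ links of a fixed shortest-path tree rooted at $r$. A node $i\ne r$ can keep only these links and add one to $r$. Hence $J_i\le\alpha(t_i+1)+\gamma(D_r+N-1)+1$. Similarly, $J_r\le\alpha t_r+\gamma D_r+1$. Sum these bounds, using $\sum_it_i=N-1$.
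\end{proof}

To exclude cycles we need a deviation that gains more than the slack $\sigma$. We find one by averaging over re-wirings around a shortest cycle, with the help of the next inequality.

\begin{lemma}\label{cyc}
Let $g\ge3$, $M=\lfloor g/2\rfloor$, and let $f:\mathbb Z_g\to\mathbb Z$ satisfy $|f(p+1)-f(p)|\le1$. Call $p$ a \emph{descent} if $f(p+1)<f(p)$. Let $P$ be the set of non-descents, and let $\ell_1,\ell_2,\dots$ be the lengths of the maximal runs of consecutive descents. Then
\[
\sum_s\ell_s^2\le\frac8M\sum_{p\in P}\sum_{k=1}^M\big(f(p+k)-f(p)\big)_+.
\]
\end{lemma}
\begin{proof}
Denote the inner sum by $U(p)$. For a descent $p$, let $p'$ be the first index after $p$ with $f(p'+1)=f(p)$. Then $f<f(p)$ on $p+1,\dots,p'$, and $f(p')=f(p)-1$. It follows that $p'\in P$ and $U(p)\le U(p')$. The map $p\mapsto p'$ is injective, since $p$ is the last index before $p'$ with value $f(p')+1$. Using $\sum_p(f(p+k)-f(p))=0$, we obtain
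\[
2\sum_{p\in P}U(p)\ge\sum_pU(p)=\frac12\sum_p\sum_{k=1}^M|f(p+k)-f(p)|\ge\frac14\sum_{p,q}|f(p)-f(q)|\ge\frac g4\sum_p|f(p)-f_0|
\]
for some value $f_0$ of $f$.

Put $e(p)=\frac12(f(p)+f(p+1))-f_0$. As $f_0$ is an integer, $\sum_p|f(p)-f_0|=\sum_p|e(p)|$. On a run of $\ell$ descents, $e$ takes $\ell$ distinct values in $\frac12+\mathbb Z$, whose absolute values sum to at least $\ell^2/4$. Also $e(p')=e(p)$ for each descent $p$. Therefore $\sum_p|e(p)|\ge\frac12\sum_s\ell_s^2$, and the claim follows from $g\ge2M$.
\end{proof}

\begin{theorem}\label{tree}
For all $\tau$ and $N$, if $\alpha\ge9(1+\gamma N)$, then every Nash Equilibrium is a tree and has $J<5\alpha(N-1)\le5\min J$.
\end{theorem}
\begin{proof}
We have $a\ge9(N+\sigma)$. Suppose that there is a cycle. Label a shortest one by $\mathbb Z_g$, and put $M=\lfloor g/2\rfloor$. Hopcounts between its nodes equal their distances along it.

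Suppose that $p$ pays for $(p,p+1)$. Let $b_t(p)$ be the hopcount from $p$ to $t$ once this link is deleted. If $p$ re-wires the link to $p+k$, where $1\le k\le M$, its new hopcount to $t$ is at most
\begin{equation}\label{swap}
\min\{b_t(p),\,1+h(p+k,t)\}.
\end{equation}
Indeed, a shortest path from $p+k$ to $t$ either avoids the deleted link or traverses it from $p+1$ to $p$. In the latter case its part from $p$ onwards survives. By~\eqref{E}, it follows that
\begin{equation}\label{anti}
D_p\le D_{p+M}+N+\sigma.
\end{equation}
The same statements hold in the opposite direction around the cycle.

\emph{Case 1: some node, say $0$, pays for both of its links on the cycle.} Let it drop both and link to node $M$. A shortest path from $M$ that visits $0$ cannot visit $\pm1$ afterwards. So the new hopcount from $0$ to any $t$ is at most $1+h(M,t)$, and~\eqref{E} gives $a+D_0\le D_M+N+\sigma$.

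Apply~\eqref{anti} to the payer of $(M,M+1)$. Either $D_M\le D_{2M}+N+\sigma$, where $2M\in\{0,-1\}$ in $\mathbb Z_g$, or $D_{M+1}\le D_1+N+\sigma$. The sums $D_i$ of adjacent nodes differ by at most $N$, so in both cases $D_M\le D_0+3N+\sigma$. Thus $a\le4N+2\sigma$, a contradiction.

\emph{Case 2: each node pays for exactly one link of the cycle.} We may assume that every $p$ pays for $(p,p+1)$. For a node $t$, put $f_t(p)=h(p,t)$, and let $P_t$ be the set of non-descents of $f_t$. If $p\in P_t$, then $b_t(p)=f_t(p)$.

Let $p$ be the $j$th descent of its run. Then $j\le M$, since the values of $f_t$ differ by at most $M$. Hence $h(p-j,p)=j$. Also $f_t(p-j)\le f_t(p)+j-1$, because $p-j\in P_t$. A shortest path from $p-j$ to $t$ therefore avoids $p$. Walking back from $p$ to $p-j$ and following that path shows that $b_t(p)\le f_t(p)+2j-1$. A run of length $\ell$ thus contributes at most $\ell^2$ to $\sum_p(b_t(p)-f_t(p))$.

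Apply~\eqref{E} to each of the $g$ deletions, sum, and use Lemma~\ref{cyc}:
\begin{equation}\label{del}
g(a-\sigma)\le\frac8M\sum_{k=1}^MW_k,\qquad W_k=\sum_t\sum_{p\in P_t}\big(f_t(p+k)-f_t(p)\big)_+.
\end{equation}
On the other hand, \eqref{swap} is always at most $1+f_t(p+k)$. For $p\in P_t$ it is at most $1+f_t(p+k)-(f_t(p+k)-f_t(p))_+$. Apply~\eqref{E} to the $g$ re-wirings with a given $k$ and sum. Since $\sum_pf_t(p+k)=\sum_pf_t(p)$, this gives $W_k\le g(N+\sigma)$. By~\eqref{del}, $a\le8N+9\sigma$, again a contradiction.

The equilibrium is therefore a tree. As in~\cite{F}, choose $r$ so that every component of $G-r$ has at most $N/2$ nodes. By linking to $r$, a node $i\ne r$ saves $h(i,r)-1$ hops to at least $N/2$ nodes. Hence $h(i,r)\le1+2(a+\sigma)/N$. Lemma~\ref{root} gives $J\le(N-1)(4\alpha+2\gamma N+2)+N<5\alpha(N-1)$.
\end{proof}

For cheaper links we use the ball-growing method of Demaine \emph{et al.}~\cite{D}. We let a player add many links at once, so that the virus affects the initial radius but does not slow the growth. Define
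\begin{equation}\label{Lam}
\Lambda=\begin{cases}1,&\rho\ge9,\\5^{m_*},&\rho<9,\end{cases}
\qquad m_*=\min\Big\{\frac{\log N}{\log(2+2/\rho)},\ 1+\sqrt{\log N}\Big\}.
\end{equation}

\begin{theorem}\label{cost}
For all $\tau$, $N$, $\alpha$ and $\gamma$, every Nash Equilibrium has $J\le83\,\Lambda N(\alpha+\gamma N+1)$.
\end{theorem}
\begin{proof}
Theorem~\ref{tree} covers $\rho\ge9$. Otherwise put $s_j=5^j\lceil8(a+N+\sigma)/N\rceil$, and let $n_j$ be the smallest size of a ball of radius $s_j$. Call $j$ \emph{wide} if every node has at least $N/2$ nodes at hopcount $4s_j$ or more.

Let $j$ be wide, write $s=s_j$, and fix a node $i$. Choose a maximal set $S$ of nodes at hopcount exactly $4s$ from $i$ that are pairwise more than $2s$ hops apart. Every shortest path from $i$ of length at least $4s$ passes, after $4s$ hops, within $2s$ hops of $S$. Linking to all of $S$ therefore saves at least $2s-1\ge s$ hops to at least $N/2$ nodes. By~\eqref{E}, $sN/2\le a|S|+\sigma$. As $\sigma\le sN/4$,
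\[
|S|\ge\frac{sN}{4a}\ge5^j(2+2/\rho).
\]
The balls of radius $s$ around the nodes of $S$ are disjoint and lie within $5s$ hops of $i$. Hence $n_{j+1}\ge5^j(2+2/\rho)n_j$.

Let $m\ge0$ be the first index that is not wide. Then $N\ge(2+2/\rho)^m5^{m(m-1)/2}$, so $m\le m_*$. Some node $r$ has more than $N/2$ nodes at hopcount less than $4s_m$. By linking to $r$, a node $i$ saves at least $h(i,r)-8s_m$ hops to each of them. Thus $h(i,r)\le8s_m+2(a+\sigma)/N\le9s_m$, and $\gamma D_r\le81\cdot5^m(\alpha+\gamma N+1)$. Lemma~\ref{root} completes the proof.
\end{proof}

Theorems~\ref{tree} and~\ref{cost} use only $0\le v_i\le1$. They remain valid for any other model of the infection probabilities.

\subsection{The PoA for arbitrary prices}
We can now state the main result.

\begin{theorem}\label{main}
For every $\tau>0$ there are $c,C,N_0>0$ such that, for all $N\ge N_0$ and all $\alpha,\gamma>0$, the VSPC game has a Nash Equilibrium and
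\[
c\,\frac{\alpha+\gamma N+1}{\alpha+\gamma NH}\le\PoA\le C\Lambda\,\frac{\alpha+\gamma N+1}{\alpha+\gamma NH},
\]
with $H$ from~\eqref{H} and $\Lambda$ from~\eqref{Lam}. Moreover,
\begin{enumerate}
\item if $\alpha\ge9(1+\gamma N)$, then $\Lambda=1$ and $\PoA<5$;
\item if $\alpha\le N^{-\varepsilon}(1+\gamma N)$ with $\varepsilon>0$, then $\Lambda\le5^{1/\varepsilon}$;
\item in all cases, $\Lambda\le5^{1+\sqrt{\log N}}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Divide the bounds of Lemma~\ref{exist} and Theorem~\ref{cost} by that of Theorem~\ref{opt}. The three items follow from~\eqref{Lam} and Theorem~\ref{tree}.
\end{proof}

For example, at $\alpha=\gamma=N^{-2}$ the four ranges of $\tau$ in~\eqref{H} give a PoA of order $N/\log N$, $N/\log^2N$, $\sqrt N$ and $1$, respectively.

\begin{corollary}\label{high}
Let $N\ge N_0(\tau)$. If $\tau>1/2$, then $\PoA=O(\Lambda)$, and if $\tau\ge2$, then $\PoA\le166\Lambda$. If $\tau\le1/2$, then $\PoA\to\infty$ as $\alpha,\gamma\to0$ with $N$ fixed.
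\end{corollary}
\begin{proof}
For $\tau>1/2$ we have $\gamma NH=2\gamma N+1$. For $\tau\ge2$, Lemma~\ref{epi}(a) with $u_i=1/2$ gives $y\ge1/2$ in every connected graph. Then $\min J\ge N(\alpha+\gamma N+1)/2$, and Theorem~\ref{cost} applies. For $\tau\le1/2$ we have $H=O(N)$.
\end{proof}

Note that $\Lambda\le25$ if $\alpha/\gamma\le\sqrt N$, and $\Lambda=N^{o(1)}$ always. Up to a constant, $\Lambda$ therefore never exceeds the square root in~\eqref{old}.

\begin{observation}
There is no $\tau>0$ for which $\Lambda$ in Theorem~\ref{main} can be replaced by a constant.
\end{observation}
\begin{proof}
For infinitely many $N$, Alimi \emph{et al.}~\cite[Theorem~1.1 and Corollary~1.2]{ABGL} give a price $a$ and a strict equilibrium of the game with costs $ak_i+D_i$ whose social cost is $\Omega(\sqrt{\log N/\log\log N})$ times the optimum. Put $\alpha=a\gamma$ and let $\gamma\to\infty$. By strictness, this profile is eventually a VSPC equilibrium. Its cost ratio tends to the virus-free one, while the fraction in Theorem~\ref{main} is $\Theta(1)$.
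\end{proof}

\subsection{The PoA for fixed prices}
When $N$ grows and the other parameters stay fixed, much smaller constants hold. Without a virus, Graham \emph{et al.}~\cite{G} obtained the limit $1$ for non-integer prices above $2$. We borrow their ideas of using random dominating sets and the gap between the price and the nearest integer.

\begin{theorem}\label{fixed}
Fix $\alpha,\gamma,\tau>0$, let $a=\alpha/\gamma$, and let $N\to\infty$.
\begin{enumerate}
\item If $a<1$, then $\PoA\to1$.
\item If $1\le a<2$, then $\PoA\to4/(2+a)$.
\item If $a\ge2$, then $\limsup\PoA\le3/2$.
\item If $a>2$ is not an integer, then $\PoA\to1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Implied constants may now depend on $a$ and $\sigma$. A connected graph with $L$ links has
\[
J/\gamma=2N^2+(a-2)L+\sum_{i,t}(h(i,t)-2)_++O(N).
\]
Comparing with the star and $K_N$, we get $\min J/\gamma=\min\{2,1+a/2\}N^2+O(N)$. Consider any equilibrium.

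\emph{Case $a<2$.} Let $i$ link to all $t$ with $h(i,t)\ge3$. By~\eqref{E}, the terms $h(i,t)-1-a$ for these $t$ sum to at most $\sigma$. Each is at least $\min\{1,2-a\}(h(i,t)-2)$. Hence $J/\gamma=2N^2-(2-a)L+O(N)$. If $a<1$, linking to all non-neighbors shows that each node has at most $\sigma/(1-a)$ of them. Then $L=N^2/2-O(N)$, which proves 1). If $a\ge1$, the star is an equilibrium by the proof of Lemma~\ref{exist}, which proves 2).

\emph{Case $a\ge2$.} We use a standard consequence of random sampling: given at most $N$ sets of at least $s$ nodes each, some $O((N/s)\log N)$ nodes meet all of them.

Let $r$ have the minimum degree $d$. If $d\ge\sqrt N$, any node $i$ can replace its links by links to a dominating set of $G-i$ of size $o(N)$. Then $J_i/\gamma\le2N+o(N)$, and both 3) and 4) hold. So assume $d<\sqrt N$.

Fix a shortest-path tree $T$ rooted at $r$. We say that $i$ \emph{copies} $r$ if it keeps its links in $T$ and becomes adjacent to $r$ and to all neighbors of $r$ other than itself. This takes at most $d+1$ new links. Whichever other links $i$ drops, its hopcount to each $t\ne r$ is then at most $h(r,t)$. Letting it drop all of them, and summing as in Lemma~\ref{root}, gives
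\begin{equation}\label{copy}
J/\gamma\le ND_r+O(N^{3/2}).
\end{equation}
In a shortest-path tree rooted at any node $i$, the subtree of a node of depth $2$ has at most $a+\sigma$ nodes, by~\eqref{E}. So every ball of radius $2$ has at least $N/(a+\sigma)$ nodes, and $O(\log N)$ nodes meet all these balls. Since $r$ can link to them, $D_r\le3N+O(\log N)$. With~\eqref{copy}, this proves 3).

Now let $a$ be non-integer. For $i\ne r$, let $S_i$ be the set of nodes to which $i$ pays for a link outside $T$. In a shortest-path tree rooted at $i$, let $B_j$ be the subtree of $j\in S_i$, and put
\[
w_j=\sum_{t\in B_j}\big(h(r,t)-h(i,t)\big)_+.
\]
For every $S\subseteq S_i$, \eqref{E} gives
\[
a|S|-a(d+1)-\sigma\le\sum_{j\in S}w_j\le a|S|+\sigma.
\]
For the right inequality, $r$ links to $S$ and then reaches each $t\in B_j$, $j\in S$, within $h(i,t)$ hops. For the left one, $i$ drops its links to $S$ and copies $r$, which increases $D_i$ by at most $\sum_{j\in S}w_j$.

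The $w_j$ are integers, so $|w_j-a|$ is bounded away from zero. Taking $S=\{j:w_j>a\}$ and $S=\{j:w_j<a\}$ yields $|S_i|=O(\sqrt N)$. All links at $r$ belong to $T$, so $L=O(N^{3/2})$.

The nodes of degree at least $N^{1/4}$ are dominated by $O(N^{3/4}\log N)$ nodes. Any other node has $\Omega(N)$ nodes within two hops, and hence a neighbor of degree $\Omega(N^{3/4})$. By the bound on $L$, only $O(N^{3/4})$ nodes have such a degree. So $G$ has a dominating set of size $o(N)$. Since $r$ can link to it, $D_r\le2N+o(N)$, and~\eqref{copy} proves 4).
\end{proof}

\section{Related work}\label{related}
The closest work is~\cite{T}. Besides~\eqref{old}, it gives the bounds $4/3$ and $1$ for cheap links at high $\tau$, and it studies the Price of Stability, which we do not revisit. For $\gamma\to0$ it finds that equilibria are trees and that the PoA peaks near the epidemic threshold. The monotonicity in Lemma~\ref{epi}(a) also appears there. Link formation under infection or attack has been studied with other utilities by Xu~\cite{X} and by Goyal \emph{et al.}~\cite{Go}.

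The virus-free game, with costs $ak_i+D_i$, is due to Fabrikant \emph{et al.}~\cite{F}. Demaine \emph{et al.}~\cite{D} bounded its PoA by $2^{O(\sqrt{\log N})}$, and by a constant for $a\le N^{1-\varepsilon}$. \`Alvarez and Messegu\'e~\cite{AM} proved a constant bound for $a>(1+\varepsilon)N$. Alimi \emph{et al.}~\cite{ABGL} recently showed that the PoA is unbounded in between.

Mihal\'ak and Schlegel~\cite{MS} gave the first linear threshold above which all virus-free equilibria are trees, and Dippel and Vetta~\cite{DV} reached $a>2N$. Deviations on a shortest cycle were studied by Mamageishvili \emph{et al.}~\cite{MMM}, and Case~1 of Theorem~\ref{tree} uses a deviation familiar from that literature; see also Bil\`o and Lenzner~\cite{BL}. Our constant $9$ does not improve the virus-free threshold. The gain is that Lemma~\ref{cyc} tolerates an arbitrary slack $\sigma$, including $\sigma\gg N$.

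The value $3/\sqrt2$ is a known threshold for the structure of graphs with small spectral radius~\cite{WN,LL}. Theorem~\ref{opt} shows that it also governs the trade-off between hopcount and infection among graphs that may lie above the epidemic threshold.

\section{Conclusion}\label{concl}
For every fixed infection rate and large $N$, we have determined the optimal social cost of the VSPC game within a constant factor. We have done the same for the PoA outside the window $N^{-\varepsilon}<\rho<9$. For $\tau>1/2$, selfish formation loses at most a subpolynomial factor at any prices. For $\tau\le1/2$ and small prices, a designer can nearly eliminate an epidemic that persists in equilibrium, so coordination can be worth an arbitrarily large factor.

Three questions remain open: the exact order of the PoA inside the window, its limit for fixed integer $\alpha/\gamma\ge2$, and its order when $\tau$ varies with $N$.

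\end{document}
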